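\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\def\qed{\hfill\vrule height5pt width5pt depth0pt}
\def\one #1{1_{\{#1\}}}
\def\A{\mathcal{A}}
\newcommand{\proof}{\noindent {\bf Proof:\ }}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Exceptional times for critically loaded storage processes with L\'evy-type input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we consider a reflected L\'evy-type process $Z$ which is driven by an adapted choice from a compact family of nondegenerate L\'evy inputs with zero mean and no negative jumps. By a result of Kella and Boxma the time average of $e^{-Z}$ tends to zero. We show that the averaging cannot in general be removed: switching between two fixed inputs can keep $Z$ tight along a deterministic sequence of times tending to infinity. When some available input has finite variance, this is possible if and only if $\int_0^1\varphi^*(\theta)^{-1/2}d\theta<\infty$, where $\varphi^*$ is the maximum of the available Laplace-Stieltjes exponents. When the exponents satisfy a uniform scaling condition of order greater than one, we characterize all sequences with gaps at least one along which $Z$ can be kept tight.
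\end{abstract}

\section{Introduction}

In \cite{kb} the martingale of \cite{kw} is extended to storage processes whose input is the integral of a bounded adapted process $I$ with respect to a $K$-dimensional L\'evy process $X$ (see \cite{bk,ky} for later developments). The concluding result, Theorem~3 there, concerns the reflected process $Z$ when $X$ has no negative jumps and has Laplace-Stieltjes exponent $\varphi$. In the critical case $EX(1)=0$ it reads
\begin{equation}\label{avg}
\frac1t\int_0^t\varphi(I(s))e^{-Z(s)}ds\to0\quad\mbox{a.s.},
\end{equation}
and by Lemma~4 there it needs no assumption on the time averages of $I$. Thus, if $\varphi(I)$ is bounded away from zero, $Z$ spends a vanishing fraction of time in any bounded set. For constant $I$ more is true: $Z(t)$ is distributed like the running maximum of the input, so $Z(t)\to\infty$ in probability. It is natural to ask whether (\ref{avg}) can be improved in the same way for adapted $I$.

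The closest earlier work is on steering a martingale to the origin at one given time $n$. For diffusions in \cite{mc}, and for martingales with bounded increments and conditional variances bounded below in \cite{gpz}, the best probability decays like a power of $n$. The exponent for such martingales is identified in \cite{az}. In \cite{al} a walk which may pause for up to $m_n\gg(\log n)^{2+\epsilon}$ steps at a time is steered to the origin with probability tending to one. In \cite{pss} it is shown that with conditional variances at least one and increments at most $(\log n)^a$, the probability tends to zero if $a<1$ and need not if $a=1$. In these last two papers the available steps depend on the horizon. We borrow two ideas from \cite{al,gpz,pss}: move fast until zero is hit and slowly afterwards, and, for the converse, use barriers which shrink towards the target time. Here, however, the inputs are fixed, they may have infinite variance, and one rule has to serve infinitely many target times.

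Our first goal is to decide when the averaging in (\ref{avg}) can be removed. Let $I$ take values in a compact set on which $\varphi>0$. We give an integral test whose convergence always yields an $I$ for which $Z(2^n)$ is tight. Its divergence forces $Z(t)\to\infty$ in probability, uniformly in $I$, provided that either some available input has finite variance or the scaling condition (R) of Section~\ref{sec:escape} holds. We also show that the averaging can always be removed when $K=1$, or when the L\'evy measures integrate $z^2/(\log z)^2$ at infinity, and that this power of the logarithm cannot be increased.

Our second goal is to find how large the set of exceptional times can be. Under (R) we give a necessary and sufficient condition on a sequence $t_n$, with gaps at least one, for $Z(t_n)$ to be tight for some $I$. For example, suppose that one may switch between a Brownian motion and a $3/2$-stable input. Then $Z(n^\beta)$, $\beta\ge1$, can be kept tight if and only if $\beta>3$. Unevenly spaced times can be much denser: $t_n/n^{3/2}$ must tend to infinity, but may do so arbitrarily slowly.

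Section~\ref{sec:setup} contains the notation and two estimates. The construction is in Section~\ref{sec:rule} and the converse to the integral test is in Section~\ref{sec:escape}. Section~\ref{sec:schedules} characterizes the exceptional sequences. We have no exact criterion for $K\ge2$ when all inputs have infinite variance and (R) fails, and Remark~\ref{rem:lacunary} shows that the converse can be false there.

\section{The slowest and the fastest input}\label{sec:setup}

Let $X=(X_1,\ldots,X_K)$ be a c\`adl\`ag L\'evy process with respect to a standard filtration $\{\mathcal F_t\}$, with $X(0)=0$, no negative jumps and $EX(1)=0$. For $\alpha\in\mathbb R_+^K$,
\[
\varphi(\alpha)=\log Ee^{-\alpha^TX(1)}=\frac{\alpha^T\Sigma\alpha}{2}+\int_{\mathbb R_+^K}\left(e^{-\alpha^Tx}-1+\alpha^Tx\right)\nu(dx).
\]
The L\'evy measures of $X_k$ and of $a^TX$ are denoted by $\nu_k$ and $\nu_a$. Throughout, $\A\subset[0,1]^K$ is a nonempty compact set such that $\varphi(a)>0$ for all $a\in\A$, that is, no available input $a^TX$ is identically zero. A {\em rule} is a c\`adl\`ag adapted process $I$ with values in $\A$. When $\A$ consists of the unit vectors, a rule switches among $X_1,\ldots,X_K$. Set
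\[
\tilde X(t)=\sum_{k=1}^K\int_{(0,t]}I_k(s-)dX_k(s),\qquad L(t)=-\inf_{0\le s\le t}\tilde X(s),\qquad Z=\tilde X+L.
\]
Then $\tilde X$ is a martingale without negative jumps, and $L$ is continuous and increases only when $Z=0$. Positive constants $c,C$ may change from line to line but never depend on the rule, and $\asymp$ means equality up to such constants.

For $a\in\A$ let $\mu_a(dz)=a^T\Sigma a\,\delta_0(dz)+z^2\nu_a(dz)$, so that
\begin{equation}\label{phia}
\varphi_a(\theta):=\varphi(\theta a)=\int_{[0,\infty)}\frac{e^{-\theta z}-1+\theta z}{z^2}\,\mu_a(dz),
\end{equation}
where integrands are extended to $z=0$ by continuity. Define $y_a(s)$, $s>0$, by $\varphi_a(1/y_a(s))=1/s$. It is continuous in $a$, and we put
\[
\ell(s)=\min_{a\in\A}y_a(s),\qquad b(s)=\max_{a\in\A}y_a(s),\qquad\rho(s)=\frac{\ell(s)}{b(s)}.
\]
Since $\varphi_a(\theta)/\theta$ is nondecreasing and $\varphi_a(\theta)/\theta^2$ is nonincreasing, each of the functions $y=y_a,\ell,b$ satisfies
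\begin{equation}\label{scaling}
\sqrt u\,y(s)\le y(us)\le u\,y(s),\qquad u\ge1.
\end{equation}
We will use (\ref{scaling}) freely.

Lemma~1 of \cite{kb} states that for each bounded c\`adl\`ag adapted $J$ with values in $\mathbb R_+^K$,
\[
\mathcal E_J(t)=\exp\left(-\sum_{k=1}^K\int_{(0,t]}J_k(s-)dX_k(s)-\int_0^t\varphi(J(s))ds\right)
\]
is a martingale. We first deduce that, whatever the rule, the descent
\[
D(v,s)=\sup_{0\le t\le s}\left(\tilde X(v)-\tilde X(v+t)\right)
\]
is of order at least $\ell(s)$ and at most $b(s)$.

\begin{Lemma}\label{descent}
For every rule, $v\ge0$, $s>0$ and $x\ge0$,
\[
P(D(v,s)\le x)\le\frac{2x}{\ell(s)},\qquad ED(v,s)\le2b(s).
\]
For the constant rule $I=a$, both $\ell$ and $b$ may be replaced by $y_a$.
\end{Lemma}

\proof
Let $J(t)=\theta I(t)\one{t\ge v}$. First take $\theta=1/\ell(s)$, so that $\varphi(\theta I)\ge1/s$. For $x'>x$ let $\sigma=s\wedge\inf\{t\ge0:\tilde X(v)-\tilde X(v+t)\ge x'\}$. As there are no negative jumps,
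\[
1=E\mathcal E_J(v+\sigma)\le e^{\theta x'}Ee^{-\sigma/s}\le e^{\theta x'}\left(1-(1-e^{-1})P(D(v,s)\le x)\right).
\]
Hence $P(D(v,s)\le x)\le2\theta x'$, and we let $x'\downarrow x$. Next take $\theta=1/b(s)$, so that $\varphi(\theta I)\le1/s$. The maximal inequality for $\mathcal E_J$ gives $P(D(v,s)>x)\le1\wedge e^{1-x/b(s)}$, whose integral over $x>0$ is $2b(s)$. The last assertion is the case $\A=\{a\}$.\qed

\medskip
Similarly, a content which is far above $b(T-t)$ at time $t$ is unlikely to be removed by time $T$.

\begin{Lemma}\label{crossing}
Let $T,r>0$ and $A\ge3$, and let $\tau$ be a stopping time such that $Z(\tau)\ge A\,b(r\vee(T-\tau))$ on $\{\tau\le T\}$. Then
\[
P(\tau\le T,\ Z(T)\le b(r))\le e^{2-A}P(\tau\le T).
\]
\end{Lemma}

\proof
Let $\theta=1/b(r\vee(T-\tau))$ on $\{\tau\le T\}$ and $\theta=0$ otherwise. The process $J(t)=\theta I(t)\one{t\ge\tau}$ is bounded, c\`adl\`ag and adapted, and $\mathcal E_J(\tau\wedge T)=1$. Thus $E[\mathcal E_J(T);\tau\le T]=P(\tau\le T)$. On the event in question,
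\[
\theta(\tilde X(\tau)-\tilde X(T))\ge\theta(Z(\tau)-Z(T))\ge A-1
\]
and $\int_\tau^T\varphi(\theta I(s))ds\le1$, so that $\mathcal E_J(T)\ge e^{A-2}$.\qed

\section{A rule under which $Z(t_n)$ is tight}\label{sec:rule}

A {\em schedule} is a deterministic sequence $0=t_0<t_1<\cdots$ with gaps $g_m=t_{m+1}-t_m\ge1$. It is {\em attainable} if there is a rule under which $\{Z(t_n):n\ge0\}$ is tight. The relevant conditions are the integral test
\begin{equation}\label{test}
\int_1^\infty\rho(s)\,\frac{ds}{s}<\infty,
\end{equation}
which involves only the inputs, and
\begin{equation}\label{sparse}
\lim_{r\to\infty}\sup_nS_n(r)=0,\qquad\mbox{where}\quad S_n(r)=\sum_{m:\,t_n-t_m\ge r}\frac{\ell(g_m)}{b(t_n-t_m)}.
\end{equation}
By (\ref{scaling}), (\ref{test}) is equivalent to $\sum_j\rho(2^j)<\infty$ and to $\sum_j\rho(4^j)<\infty$. Informally, the $m$th gap creates an amount $\ell(g_m)$ of content, and each unit of content survives for a time $s$ with probability about $1/b(s)$.

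\begin{Theorem}\label{construction}
If (\ref{test}) and (\ref{sparse}) hold, then the schedule is attainable, by a rule with finitely many switches in each bounded interval. In particular, if (\ref{test}) holds, then there is a rule under which $Z(2^n)$ is tight.
\end{Theorem}

\proof
Divide each $[t_m,t_{m+1})$ into {\em cells} $[u,u')$ at the points $t_{m+1}-2^{-i}g_m$, $i=0,1,\ldots$, stopping at the first $i$ for which $2^{-i}g_m\le1$. Every cell of this gap satisfies
\begin{equation}\label{cell}
u'-u\le1\vee(t_{m+1}-u').
\end{equation}
Each length $2^{-i}g_m$ occurs at most twice, so within one gap
\begin{equation}\label{cellsum}
\sum_{\mbox{\scriptsize cells with }u'-u\le s}\ell(u'-u)\le\frac{2\ell(s)}{1-2^{-1/2}}\le7\ell(s).
\end{equation}

The rule alternates between holding and draining periods, and starts by holding. A holding period begins at a zero of $Z$. If this zero lies in the cell $[u,u')$, the period ends at $u'$ and uses an $a$ with $y_a(u'-u)=\ell(u'-u)$. A draining period then begins at $u'$ and has length $\zeta=\inf\{t\ge0:Z(u'+t)=0\}$. While it lasts, it uses a fixed element of $\A$ on $[u',u'+1)$, and an $a$ with $y_a(2^j)=b(2^j)$ on $[u'+2^j,u'+2^{j+1})$, $j\ge0$. At most one holding period begins in each cell, so this defines a rule with locally finitely many switches.

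Fix a cell $[u,u')$ and let $H$ be the event that a holding period begins in it. Under the constant rule $a$ we have $EZ(t)=EL(t)\le2y_a(t)$ by Lemma~\ref{descent}. Hence, by the strong Markov property,
\begin{equation}\label{hold}
E[Z(u');H]\le2\ell(u'-u).
\end{equation}
On $H$, the process $Z(u'+t\wedge\zeta)$ is a nonnegative martingale, because $L$ is constant while draining. For $s>2$ choose $j\ge0$ with $2^{j+1}<s\le2^{j+2}$. Applying Lemma~\ref{descent} to the constant input which is used from time $u'+2^j$, we get on $H$
\begin{equation}\label{drain}
P(\zeta\ge s\,|\,\mathcal F_{u'})\le\frac{2E[Z(u'+2^j)\one{\zeta>2^j}\,|\,\mathcal F_{u'}]}{b(2^j)}\le\frac{8Z(u')}{b(s)}.
\end{equation}

Now let $T=t_n$, $r\ge4$ and $v=(T-r)\vee0$, and suppose that $Z$ has no zero in $[v,T]$. Let $[u,u')$ be the cell of the last holding period which begins before $T$. Then $u'\le T$ and $T-u>r$, and by (\ref{cell}) the following draining period has length at least $T-u'\ge(T-u)/2>2$. Therefore (\ref{hold}) and (\ref{drain}) give
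\begin{equation}\label{union}
P(Z\mbox{ has no zero in }[v,T])\le32\sum_{\mbox{\scriptsize cells with }T-u>r}\frac{\ell(u'-u)}{b(T-u)}.
\end{equation}
Call the $m$th gap, $m<n$, short if $T-t_m\le2(T-t_{m+1})$ and long otherwise. In a short gap $b(T-u)\ge b(T-t_m)/2$, so by (\ref{cellsum}) the short gaps contribute at most $14S_n(r)$ to the sum in (\ref{union}). For each $j$, at most two long gaps contain cells with $2^j<T-u\le2^{j+1}$, since the middle one of three such gaps would be short. By (\ref{cellsum}) these cells contribute at most $14\ell(2^{j+1})/b(2^j)\le28\rho(2^j)$.

If $Z$ does have a zero in $[v,T]$, then $Z(T)=\tilde X(T)-\inf_{[v,T]}\tilde X$. The right side is nonnegative and has mean $ED(v,T-v)\le2b(r)$. Altogether, for $R>0$,
\[
P(Z(t_n)>R)\le CS_n(r)+C\sum_{j:\,2^{j+1}>r}\rho(2^j)+\frac{2b(r)}{R}.
\]
Choosing first $r$ and then $R$ large proves tightness.

Finally, if $t_n=2^n$ for $n\ge1$, then $t_n-t_m\ge2^{n-1}$ for $m<n$ and $\sum_{m<n}\ell(g_m)\le C\ell(2^n)$. Thus $S_n(r)\le C\rho(2^n)\one{2^n\ge r}$, and (\ref{sparse}) follows from (\ref{test}).\qed

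\section{When $Z(t)\to\infty$ in probability under every rule}\label{sec:escape}

We say that $Z$ {\em escapes} if
\[
\lim_{t\to\infty}\ \sup_IP(Z(t)\le R)=0\quad\mbox{for every }R,
\]
where the supremum is over all rules. In this case no schedule is attainable. In view of Lemma~\ref{crossing}, to prove escape we must force $Z$ over a barrier. The difficulty is that a zero mean input may carry its positive part in very rare jumps which go far beyond the barrier, so that below the barrier it acts like a negative drift. We first single out the levels at which this does not happen.

For $x>0$ let
\[
f_a(x)=\int\frac{\mu_a(dz)}{x+z},\qquad h_a(x)=\int\frac{\mu_a(dz)}{(x+z)^2}.
\]
From (\ref{phia}) and the inequalities $(2+u)^{-1}\le(e^{-u}-1+u)/u^2\le(1+u)^{-1}$,
\begin{equation}\label{fphi}
f_a(x)/2\le x\varphi_a(1/x)\le f_a(x).
\end{equation}
For $0<\delta\le1$, call the level $x$ {\em $\delta$-regular} if $xh_a(x)\ge\delta f_a(x)$ for all $a\in\A$. Since $x^2h_a(x)$ is nondecreasing and $f_a$ is nonincreasing,
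\begin{equation}\label{regular}
x\mbox{ is $\delta$-regular and }u\ge1\quad\Longrightarrow\quad ux\mbox{ is $(\delta/u)$-regular}.
\end{equation}

\begin{Lemma}\label{barrier}
Let $0\le T_0<\cdots<T_N=T$, and let $B_0,\ldots,B_{N-1}$ be $\delta$-regular levels with $B_{i-1}\ge2B_i$. Put $B(t)=B_i$ on $[T_i,T_{i+1})$, $B(T)=B_{N-1}$,
\[
\tau=\inf\{t\in[T_0,T]:Z(t)\ge B(t)\},\qquad\Gamma=\sum_{i=0}^{N-1}\frac{Z(T_i)+L(T_{i+1})-L(T_i)}{B_i},
\]
where $\inf\emptyset=\infty$. There is a $C_\delta$, depending only on $\delta$, such that for every rule
\[
E[\Gamma;\tau>T]\le C_\delta\left(P(\tau\le T)+E\left[1\wedge\frac{Z(T)}{B(T)}\right]\right).
\]
\end{Lemma}

\proof
Let $\lambda=4/\delta$. Fix a nondecreasing $\mathcal C^2$ function $F$ which equals $e^{\lambda x}-1$ on $[0,2]$ and is constant on $[3,\infty)$. For $0\le x\le1$ and $w>0$, using $F(x+w)\ge F(x+1)$ when $w>1$,
\[
F(x+w)-F(x)-wF'(x)\ge e^{\lambda x}\left(\frac{\lambda^2}{2}(w\wedge1)^2-\lambda w\one{w>1}\right).
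\]
For $w=z/B_i$ we have $w\wedge1\ge z/(B_i+z)$ and $w\one{w>1}\le2z^2/(B_i(B_i+z))$. Hence the generator of $a^TX$, applied to $F(\cdot/B_i)$ at the point $xB_i$, is at least
\[
\lambda e^{\lambda x}\left(\frac\lambda2h_a(B_i)-\frac{2f_a(B_i)}{B_i}\right)\ge0.
\]
(The Gaussian term is accounted for by the atom of $\mu_a$ at zero.)

Apply It\^o's formula on each $[T_i,T_{i+1}]$ to $F(Z(t)/B(t))$, stopped at $\tau$. It writes this process as a local martingale vanishing at $T_0$ plus a nondecreasing process $Q$, which is the sum of four terms:
\begin{itemize}
\item the initial value $F(Z(T_0)/B_0)$;
\item the integral of the generator, which is nonnegative before $\tau$;
\item the reflection term $\lambda\int dL(t)/B(t)$;
\item the increments $F(Z(T_i)/B_i)-F(Z(T_i)/B_{i-1})$ at the times $T_i\le\tau$, $1\le i<N$.
\end{itemize}
On $\{\tau>T\}$ we have $Z(T_i)<B_i$. As $F'\ge\lambda\ge4$ on $[0,1]$ and $B_{i-1}\ge2B_i$, the initial value and these increments are then at least $Z(T_i)/B_i$, and so $Q(T)\ge\Gamma$. Since $F$ is bounded, localization and monotone convergence give $EQ(T)=EF(Z(\tau\wedge T)/B(\tau\wedge T))$. It remains to note that $F(x)\le C_\delta(1\wedge x)$.\qed

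\medskip
Let $\mathcal J_\delta$ be the set of integers $j\ge0$ for which $b(4^j)$ is $\delta$-regular. Note also that, because $Z\ge0$,
\begin{equation}\label{DL}
D(v,s)\le Z(v)+L(v+s)-L(v).
\end{equation}

\begin{Lemma}\label{diverge}
If $\sum_{j\in\mathcal J_\delta}\rho(4^j)=\infty$ for some $\delta$, then $Z$ escapes.
\end{Lemma}

\proof
Fix $R$ and $A\ge3$. Take $j_0>\cdots>j_{N-1}$ in $\mathcal J_\delta$ such that $r=4^{j_{N-1}}$ satisfies $b(r)\ge R$. For $T\ge4^{j_0}$ we apply Lemma~\ref{barrier} with $T_i=T-4^{j_i}$ and $B_i=Ab(4^{j_i})$, $i<N$. By (\ref{regular}) these levels are $(\delta/A)$-regular, and by (\ref{scaling}) $B_{i-1}\ge2B_i$. Let $\pi=P(\tau>T)$ and $s_i=T_{i+1}-T_i\ge\frac34\,4^{j_i}$. By Lemma~\ref{descent},
\[
E[D(T_i,s_i);\tau>T]\ge\int_0^\infty\left(\pi-\frac{2x}{\ell(s_i)}\right)^+dx=\frac{\pi^2\ell(s_i)}4\ge\frac{3\pi^2}{16}\,\ell(4^{j_i}).
\]
With (\ref{DL}) and Lemma~\ref{barrier} this yields
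\[
\frac{3\pi^2}{16A}\sum_{i=0}^{N-1}\rho(4^{j_i})\le2C_{\delta/A}.
\]
The sum can be made as large as we like, so $\pi$ can be made as small as we like, uniformly in the rule and in $T\ge4^{j_0}$. Lemma~\ref{crossing} gives $P(Z(T)\le R)\le\pi+e^{2-A}$, and $A$ is arbitrary.\qed

\medskip
The next lemma says that, measured against diffusive scaling, irregular levels are always negligible. This is what will allow us to dispense with any regularity of the tails.

\begin{Lemma}\label{irregular}
$\sum_{j\notin\mathcal J_{1/2}}2^j/b(4^j)<\infty$.
\end{Lemma}

\proof
Discard the coordinates which vanish on all of $\A$. Put $V_a(x)=xf_a(x)$, $V=\sup_{a\in\A}V_a$ and
\[
W_a(x)=V_a(x)-x^2h_a(x)=\int\frac{xz^3}{(x+z)^2}\,\nu_a(dz).
\]
By (\ref{fphi}), $V(b(s))\le2b(s)^2/s$. So it suffices to show that $V(x)^{-1/2}$ is summable over those levels $x=b(4^j)\ge1$ which are not $\frac12$-regular. For each coordinate define
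\[
U_k(x)=1+\int\frac{xz^2}{x+z}\,\nu_k(dz),\qquad H_k(x)=xU_k'(x)=\int\frac{xz^3}{(x+z)^2}\,\nu_k(dz).
\]
Here $U_k$ is nondecreasing and $U_k(x)/x$ is nonincreasing.

Let $x\ge1$ and $a\in\A$, and write $x_k=x/a_k\ge x$ when $a_k>0$. We have $V_a(x)\ge V_a(1)\ge\min_\A\varphi>0$. Since $z^2/(x+z)$ increases in $z$, also $V_a(x)\ge a_k^2(U_k(x_k)-1)$. Thus $V_a(x)\ge c\,(1\vee a_k^2U_k(x_k))$. Applying this to a fixed element of $\A$ with positive $k$th coordinate shows that $V(x)\ge cU_k(x)$. Consequently
\begin{equation}\label{Vbounds}
V_a(x)\ge c\left(a_k^2U_k(x_k)\right)^{5/8},\qquad V(x)\ge c\,a_kU_k(x_k).
\end{equation}
Next, $z^3/(x+z)^2$ increases in $z$ and grows by a factor of at most $K^3$ when $z$ is multiplied by $K$. Bounding a sum of $K$ terms by $K$ times the largest, we obtain
\begin{equation}\label{Wbound}
W_a(x)\le K^3\sum_{k:\,a_k>0}a_k^2H_k(x_k).
\end{equation}

If $x$ is not $\frac12$-regular, then $W_a(x)>V_a(x)/2$ for some $a$. With $Q_k=H_kU_k^{-9/8}$, (\ref{Vbounds}) and (\ref{Wbound}) then give
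\begin{align*}
V(x)^{-1/2}\le\frac{2W_a(x)}{V_a(x)V(x)^{1/2}}&\le C\sum_{k:\,a_k>0}\left(\frac x{x_k}\right)^{1/4}Q_k(x_k)\\
&\le C\sum_k\int_x^\infty\left(\frac xu\right)^{1/4}Q_k(u)\,\frac{du}u.
\end{align*}
The last step holds because $H_k(u)\ge H_k(x_k)/4$ and $U_k(u)\le2U_k(x_k)$ for $u\in[x_k,2x_k]$. Since $b(4^{j+1})\ge2b(4^j)$, the sum of $(x/u)^{1/4}$ over the levels $x=b(4^j)\le u$ is bounded. Finally $\int_1^\infty Q_k(u)u^{-1}du=\int_1^\infty U_k^{-9/8}dU_k\le8$.\qed

\medskip
Let $\varphi^*(\theta)=\max_{a\in\A}\varphi_a(\theta)$. We will use the following scaling condition.
\begin{itemize}
\item[(R)] There is a $\gamma>1$ such that $\theta\varphi_a'(\theta)\ge\gamma\varphi_a(\theta)$ for all $a\in\A$ and $0<\theta\le1$.
\end{itemize}
Since $0<1-(1+u)e^{-u}\le1\wedge u^2\le4u^2/(1+u)^2$ for $u>0$, (\ref{phia}) gives
\[
0<\theta\varphi_a'(\theta)-\varphi_a(\theta)\le4h_a(1/\theta).
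\]
Together with (\ref{fphi}), this shows that under (R) every level $x\ge1$ is $\delta$-regular, with $\delta=(\gamma-1)/8$. It also shows that for finite $\A$, (R) only requires $\liminf_{\theta\downarrow0}\theta\varphi_a'(\theta)/\varphi_a(\theta)>1$ for each $a$. By the monotone density theorem this holds when each $\varphi_a$ is regularly varying at zero with an index in $(1,2]$.

\begin{Theorem}\label{dichotomy}
\begin{itemize}
\item[(i)] $Z$ escapes if
\begin{equation}\label{root}
\int_0^1\frac{d\theta}{\sqrt{\varphi^*(\theta)}}=\infty.
\end{equation}
If $a^TX(1)$ has finite variance for some $a\in\A$, then (\ref{root}) holds if and only if (\ref{test}) fails, and if and only if $Z$ escapes.
\item[(ii)] Under (R), $Z$ escapes if and only if (\ref{test}) fails.
\item[(iii)] If $K=1$, then $Z$ escapes.
\end{itemize}
\end{Theorem}

\proof
(i) Since $\theta<1/b(s)$ if and only if $s<1/\varphi^*(\theta)$, Fubini's theorem gives
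\[
\int_1^\infty\frac{ds}{\sqrt s\,b(s)}=2\int_0^{1/b(1)}\left(\varphi^*(\theta)^{-1/2}-1\right)d\theta.
\]
So (\ref{root}) is equivalent to $\sum_j2^j/b(4^j)=\infty$. As $\ell(4^j)\ge2^j\ell(1)$, Lemmas~\ref{irregular} and~\ref{diverge} show that it implies escape. If $a^TX(1)$ has finite variance, then $\varphi_a(\theta)\le C\theta^2$, so $\ell(s)\asymp\sqrt s$ for $s\ge1$, and (\ref{root}) is the negation of (\ref{test}). By Theorem~\ref{construction}, (\ref{test}) rules out escape.

(ii) Here $\mathcal J_\delta$ contains all large $j$ for a suitable $\delta$, so we apply Lemma~\ref{diverge} and Theorem~\ref{construction}.

(iii) Let $\kappa=\min\A>0$, and let $y,f,h$ be the functions defined above for $a=1$. For $a\in\A$ we have $y_a=ay$, $f_a\le f$ and $h_a\ge\kappa^2h$. In particular $\rho\ge\kappa$ and $b\le y$. If $\limsup_{x\to\infty}xh(x)/f(x)>0$, then for some $\delta$ there are arbitrarily large $\delta$-regular levels. By (\ref{scaling}) and (\ref{regular}), $\mathcal J_{\delta/4}$ is then infinite, and Lemma~\ref{diverge} applies.

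Otherwise $xh(x)/f(x)\to0$. Since $f(x)\le2xh(x)+\int_{[x,\infty)}z\,\nu(dz)$ and $f$ is nonincreasing, (\ref{fphi}) gives, for all large $x$,
\[
\int_{[x,\infty)}\frac{\nu(dz)}{\varphi(1/z)}\ge\frac1{f(x)}\int_{[x,\infty)}z\,\nu(dz)\ge\frac12.
\]
As these tails do not tend to zero, $\int_{[1,\infty)}\nu(dz)/\varphi(1/z)=\infty$. Fix $R$, $A\ge3$ and $r$ with $b(r)\ge R$, and set $u=A/\kappa$. Let $\tau$ be the first $t\le T$ at which $X$ has a jump larger than $u\,y(r\vee(T-t))$. Under every rule $\tau$ satisfies the assumption of Lemma~\ref{crossing}, so $P(Z(T)\le R)\le P(\tau>T)+e^{2-A}$. Moreover,
\[
\lim_{T\to\infty}-\log P(\tau>T)\ge\int_r^\infty\nu((uy(s),\infty))\,ds=\int\left(\frac1{\varphi(u/z)}-r\right)^+\nu(dz),
\]
which is infinite because $\varphi(u/z)\le u^2\varphi(1/z)$. Now let $A\to\infty$.\qed

\begin{Corollary}\label{moment}
If $\int_{z>2}z^2(\log z)^{-2}\nu_k(dz)<\infty$ for each $k$, then $Z$ escapes. For every $\beta>2$ there are two compensated compound Poisson inputs with $\int_{z>2}z^2(\log z)^{-\beta}\nu_k(dz)<\infty$ and a rule switching between them under which $Z(2^n)$ is tight.
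\end{Corollary}

\proof
By (\ref{fphi}) and the argument for (\ref{Wbound}),
\[
x^2\varphi^*(1/x)\le C+K^2\sum_k\int(z^2\wedge xz)\,\nu_k(dz).
\]
For $x,z\ge e^2$ we have $z^2\wedge xz\le z^2(\log x/\log z)^2$, since $z/(\log z)^2$ increases on $[e^2,\infty)$. Hence $\varphi^*(\theta)\le C\theta^2(\log\theta)^2$ near zero, and (\ref{root}) holds.

For the second assertion let $X_1$ be a compensated Poisson process, and let $\nu_2(dz)=z^{-3}(\log z)^\eta\one{z>e}dz$ with $1<\eta<\beta-1$. By (\ref{fphi}), $\varphi^*(\theta)\ge c\,\theta^2|\log\theta|^{\eta+1}$ near zero, so (\ref{root}) fails. Apply Theorems~\ref{dichotomy}(i) and~\ref{construction}.\qed

\begin{Remark}\label{rem:lacunary}\rm
Without some assumption, the failure of (\ref{test}) does not imply escape. We adapt the idea of alternating fair games from \cite{dkl} (see also \cite{kl}), running it backwards from the target time.

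For $i\ge1$ let $x_i=8^{i^2}$. Let $X_1,X_2$ be independent compensated compound Poisson processes, where jumps of size $x_i$ occur at rate $2^{-i}/x_i$, in $X_1$ for odd $i$ and in $X_2$ for even $i$. Let $\A$ consist of the two unit vectors. For both inputs $2^{-i-3}\le f_a(x)\le3\cdot2^{-i}$ on $[x_i,x_{i+1}]$. So the two exponents are comparable near zero, $\rho$ is bounded below on $[1,\infty)$, and (\ref{test}) fails.

Put $s_1=0$ and $s_i=8^{i^2+i}$ for $i\ge2$. Let $Y$ start at zero and follow on $[s_i,s_{i+1})$ the input which has jumps of size $x_i$. On this interval the expected number of jumps larger than $x_i$ is at most $s_{i+1}/x_{i+2}=8^{-i-2}$, so a.s.\ there are finitely many such jumps in all. Their compensator is a negative drift of rate at least $2^{-i-2}$, so its accumulated size $d(s)$ is at least $2^{-i-2}s$ for $s\in[s_i,s_{i+1})$. The other jumps, compensated, form a martingale $N$ with variance rate at most $x_i$ on this interval. Since $\sum_{i\ge2}4^ix_i/s_i<\infty$, we have $\int(1+d(s))^{-2}d\langle N\rangle(s)<\infty$, and thus $N(s)/d(s)\to0$ a.s. Therefore $Y(s)\to-\infty$ and $Y^*=\sup_sY(s)<\infty$ a.s.

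On $[t_{n-1},t_n)$ use at time $t$ the input which $Y$ uses at time $t_n-t$, taking the right continuous version. By time reversal, $Z(t_n)$ is distributed like
\[
\sup_{s\le g_{n-1}}Y(s)\vee\big(Z(t_{n-1})+Y(g_{n-1})\big),
\]
with $Y$ independent of $Z(t_{n-1})$. Choose $g_{n-1}$, recursively, so large that the second term is positive with probability at most $1/n$. Then $P(Z(t_n)>R)\le P(Y^*>R)+1/n$, so $Z(t_n)$ is tight.
\end{Remark}

\section{The attainable schedules and a consequence for power-law exponents}\label{sec:schedules}

We now show that under (R) the rule of Section~\ref{sec:rule} attains every schedule which can be attained at all.

\begin{Theorem}\label{schedules}
Under (R), a schedule is attainable if and only if (\ref{test}) and (\ref{sparse}) hold.
\end{Theorem}

\proof
Sufficiency is Theorem~\ref{construction}. Suppose that $Z(t_n)$ is tight under some rule. Then (\ref{test}) holds by Theorem~\ref{dichotomy}(ii), and
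\[
\epsilon(r):=\sup_nE\left[1\wedge\frac{Z(t_n)}{b(r)}\right]\to0\quad\mbox{as }r\to\infty.
\]
Choose $R_0$ with $P(Z(t_m)>R_0)\le1/8$ for all $m$, and then $d\ge1$ with $\ell(d)\ge16R_0$. Let $r\ge d$ be so large that $b(r)\ge1$ and $\epsilon(r)\le1/16$, and let $T=t_n\ge r$.

For $0\le t\le T$ put $B(t)=3b(4^jr)$, where $j\ge0$ is the least integer with $4^jr\ge T-t$. This is a barrier as in Lemma~\ref{barrier}, with $T_0=0$ and $\delta=(\gamma-1)/8$, and
\[
3b(r\vee(T-t))\le B(t)\le12b(r\vee(T-t)).
\]
Lemma~\ref{crossing} with $A=3$ gives $(1-e^{-1})P(\tau\le T)\le P(Z(T)>b(r))$, so that $P(\tau\le T)\le2\epsilon(r)\le1/8$. Thus, by Lemma~\ref{barrier},
\begin{equation}\label{budget}
E\left[\int_0^T\frac{dL(t)}{B(t)};\ \tau>T\right]\le3C_\delta\,\epsilon(r).
\end{equation}

For $m$ with $T-t_m\ge r$ let $d_m=g_m\vee d$, so that $t_m+d_m\le T$. By Lemma~\ref{descent}, the three events
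\[
\{\tau>T\},\qquad\{Z(t_m)\le R_0\},\qquad\{D(t_m,d_m)>\ell(d_m)/8\}
\]
occur together with probability at least $1-\frac18-\frac18-\frac14=\frac12$. When they do, (\ref{DL}) gives $L(t_m+d_m)-L(t_m)\ge\ell(d_m)/16\ge\ell(g_m)/16$. Since $B$ is nonincreasing,
\[
E\left[\int_{t_m}^{t_m+d_m}\frac{dL(t)}{B(t)};\ \tau>T\right]\ge\frac{\ell(g_m)}{384\,b(T-t_m)}.
\]
As the gaps are at least one, each point lies in at most $d+2$ of the intervals $(t_m,t_m+d_m]$. Summing over $m$ and using (\ref{budget}), we get $S_n(r)\le1152(d+2)C_\delta\,\epsilon(r)$. Since $S_n(r)=0$ when $t_n<r$, (\ref{sparse}) follows.\qed

\medskip
The following consequence covers switching among stable inputs and inputs with finite variance, the latter having $p_a=2$.

\begin{Corollary}\label{power}
Assume that $\A$ is finite and that $\varphi_a(\theta)\sim c_a\theta^{p_a}$ as $\theta\downarrow0$, with $c_a>0$ and $1<p_a\le2$. Let $p=\min_ap_a$ and $q=\max_ap_a$. If $p=q$, then $Z$ escapes. If $p<q$, then:
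\begin{itemize}
\item[(i)] for $\beta\ge1$, the schedule $t_n=n^\beta$ is attainable if and only if
\[
\beta>\frac{p(q-1)}{q-p};
\]
\item[(ii)] every attainable schedule satisfies $t_n/n^p\to\infty$;
\item[(iii)] for every sequence $\omega_n\to\infty$ there is an attainable schedule with $t_n\le\omega_nn^p$ for all large $n$.
\end{itemize}
\end{Corollary}

\proof
Condition (R) holds, and $b(s)\asymp s^{1/p}$ and $\ell(s)\asymp s^{1/q}$ for $s\ge1$. Thus $\rho(s)\asymp s^{-\eta}$ with $\eta=1/p-1/q$, and (\ref{test}) holds if and only if $p<q$. By Theorems~\ref{dichotomy} and~\ref{schedules} it remains to examine (\ref{sparse}) when $p<q$.

(i) Here $g_m\asymp(m+1)^{\beta-1}$ and $t_n-t_m\asymp n^{\beta-1}(n-m)$. Hence
\[
S_n(1)\asymp n^{-(\beta-1)/p}\sum_{m<n}\frac{(m+1)^{(\beta-1)/q}}{(n-m)^{1/p}}\asymp n^\chi,\qquad\chi=1-\frac1p-(\beta-1)\eta.
\]
If $\chi<0$, then (\ref{sparse}) follows from $S_n(r)\le S_n(1)\one{t_n\ge r}$. If $\chi\ge0$, then (\ref{sparse}) fails, because for each $r$ and all large $n$ the terms with $m\le n/2$ give $S_n(r)\ge cn^\chi$, with $c$ independent of $r$. The inequality $\chi<0$ is the stated one.

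(ii) At least $n-r$ indices $m$ satisfy $t_n-t_m\ge r$, so $S_n(r)\ge(n-r)\ell(1)/b(t_n)$. Letting $n\to\infty$ and then $r\to\infty$, (\ref{sparse}) gives $n/b(t_n)\to0$.

(iii) We use a schedule which looks like a Cantor set at small scales and is evenly spread at large scales. Fix $\kappa\in(p,q)$ and a nondecreasing sequence $w_m\ge1$ with $w_m\to\infty$, $w_{2m}\le2w_m$ and $w_m=o(\omega_m)$. For $m\ge1$ let $i_m$ be the largest integer $i\ge0$ with $2^{(\kappa-1)i}\le w_mm^{p-1}$, and let $2^{e_m}$ be the largest power of two which divides $m$. Set $g_0=1$ and $g_m=2^{\kappa(e_m\wedge i_m)}$. Then
\[
t_n\le1+\sum_{i=0}^{i_n}n2^{-i}2^{\kappa i}\le Cw_nn^p=o(\omega_nn^p).
\]
We claim that, with $d=n-m\ge1$,
\begin{equation}\label{spread}
t_n-t_m\ge c\left(d^\kappa\wedge d\,w_nn^{p-1}\right).
\end{equation}
This is clear for $d=1$. For $d\ge2$ let $i=\lfloor\log_2(d/2)\rfloor\wedge i_{\lceil n/2\rceil}$. The $\lfloor d/2\rfloor$ integers preceding $n$ are at least $n/2$, and at least $d\,2^{-i-2}$ of them are multiples of $2^i$. Each of these is the index of a gap of length at least $2^{\kappa i}$, which proves (\ref{spread}).

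For $2^j\le n$ consider the indices $m\ge0$ with $2^j\le n-m<2^{j+1}$. At most one of them is a multiple of $2^j$, and its term in $S_n(r)$ is at most $\rho(t_n-t_m)\le C2^{-\eta j}$. For the others, as $\kappa<q$,
\[
\sum_m\ell(g_m)\le C\sum_{0\le i<j}2^{j-i}2^{\kappa i/q}\le C2^j,
\]
so by (\ref{spread}) they contribute at most
\[
C\left(2^{-(\kappa/p-1)j}+w_n^{-1/p}(2^j/n)^{1-1/p}\right).
\]
Fix $j_0$ and sum these bounds over $j\ge j_0$. Each of the fewer than $2^{j_0}$ remaining terms of $S_n(r)$ is at most $Cr^{-\eta}$. Hence
\[
S_n(r)\le C\left(2^{j_0}r^{-\eta}+2^{-\eta j_0}+2^{-(\kappa/p-1)j_0}+w_n^{-1/p}\right)\one{t_n\ge r}.
\]
Taking the supremum over $n$, then letting $r\to\infty$ and finally $j_0\to\infty$, we obtain (\ref{sparse}).\qed

\end{document}
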